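# A Constant-Factor Approximation for the Minimum-Cost Design of Small-Signal Stable DC Networks with Generic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether regulated converters destabilize a DC grid depends on where its cables, sources and damping filters are placed. Path-based certificates can test a given grid, but they do not say how far a certified grid is from the cheapest stable one. We give a polynomial-time algorithm that chooses the topology, cables, sources and filters together. Its output is robustly small-signal stable and costs at most a universal constant times as much as any other such design, certified or not.

The grid is built from scratch along an arbitrary graph of corridors. It uses RL cables from an arbitrary catalogue, which may be laid in parallel, ideal voltage sources, and passive shunt filters that draw no DC current. A filter costs a site charge plus a common price per farad. Loads are known only through an admittance bound below a common crossover frequency and passivity above it. The proof shows that the stability requirement is equivalent, up to constant factors in cost, to a penalty on the squared lengths of two paths per load. The approximation factor is independent of all problem data, but it is very large.

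## I. Introduction

A planner of a DC microgrid decides where to put the sources, which routes to wire, which cables to use and where to add damping. These decisions are coupled. Inside its control bandwidth a regulated converter can act as a negative resistance, and it can oscillate against the inductance of its feeder. The remedy may be a shorter route, more cable, another source, or a filter shared by several neighbors. A badly placed capacitor can also create a new resonance.

Most of the stability literature takes the network as given. The Middlebrook criterion [2] and passive damping rules [3] concern one source and one load. Conditions for whole networks appear in [4]–[6], and stability-constrained dispatch is studied in [7].

The starting point of this paper is the work of Cavanagh, Vorobev and Turitsyn [1]. They describe each load by an admittance bound and a crossover frequency. They then certify stability by giving each load paths, to a source or through a capacitor to ground, that absorb enough *Augmented Power*. They suggest that this connection with network flows should make stability-constrained design tractable.

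Two obstacles stand in the way. First, the certificate is only sufficient. A meshed network with finely tuned filters might be stable and far cheaper than every certified network. Second, the equipment is discrete, and the same equipment has to work at every frequency.

Existing optimization results address other problems. They include network reconfiguration [8] and the selection of nodes or edges under a constraint on a single real Laplacian [9]–[11]. The closest algorithmic problem is buy-at-bulk network design, which has no dynamics. It has constant-factor approximations for a fixed sink [12], [13]. When the sinks must also be bought, the best ratios known to us grow with the number of cable types [14], [15] or logarithmically with the number of clients [16]. We know of no approximation guarantee measured against the cheapest network that is actually stable.

This paper removes both obstacles for the model of Section II. That model covers new construction with RL cables, ideal sources, DC-blocking passive shunt filters at a common price per farad, and generic linear loads with a common crossover frequency.

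- Theorem 1 expresses the cost of stability, up to universal factors, through shortest-path lengths. Two paths and one RC branch per load come within a constant factor of all topologies and all passive filters of any order.
- Theorem 2 gives a deterministic polynomial-time algorithm with a constant approximation ratio. The loads are served at their full ratings. The ratio does not depend on the graph, the catalogue, the prices or the crossover frequency.

## II. Problem Formulation

The territory is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ of buses and corridors. Corridor $e$ has length $\ell_e>0$. We write $\ell(\cdot)$ for total length and $\operatorname{dist}$ for shortest-path distance in $\mathcal G$.

Cables come from a finite catalogue. Per unit length, type $m$ has price $p_m>0$, resistance $r_m>0$ and inductance $L_m\ge0$. One such cable on corridor $e$ has impedance $\ell_e(r_m+sL_m)$. Cable capacitance and mutual coupling are neglected.

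An ideal voltage source at bus $u$ costs $a_u\in[0,\infty]$, and at least one $a_u$ is finite. A filter site at $u$ costs $b_u\in[0,\infty]$. Capacitance costs $\kappa>0$ per farad.

The loads occupy a nonempty set $\mathcal L\subseteq\mathcal V$. They have ratings $Y_k>0$ and a common crossover frequency $\Omega>0$. All finite data are rational.

**Definition 1.** A load admittance $y_k(s)$ is *admissible* if it is real, rational and proper, has all its poles in $\operatorname{Re}s<0$, and satisfies
$$|y_k(j\omega)|\le Y_k\quad(|\omega|\le\Omega),\qquad \operatorname{Re}y_k(j\omega)\ge0\quad(|\omega|\ge\Omega).$$

**Definition 2.** A *design* consists of integers $n_{em}\ge0$, a set $S$ of source buses, a set $F$ of filter buses, and a shunt admittance $f_u(s)$ for each $u\in F$. Here $n_{em}$ is the number of cables of type $m$ on corridor $e$. Each $f_u$ is rational and positive real with $f_u(0)=0$, and its capacitance is $C_u=f_u'(0)$. Every load must be connected by cables to a source. The cost is
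$$\mathrm{cost}=\sum_{e,m}n_{em}p_m\ell_e+\sum_{u\in S}a_u+\sum_{u\in F}(b_u+\kappa C_u).$$

Buses that are not connected to a source are ignored. Voltage perturbations vanish on $S$. On the remaining buses, let $Y_{\mathcal N}(s)$ be the nodal admittance matrix of the cables and filters, and let $Y_{\mathcal L}(s)$ be the diagonal matrix of load admittances.

**Definition 3.** A design is *robustly stable* if, for all admissible loads,
$$\det\big(Y_{\mathcal N}(s)+Y_{\mathcal L}(s)\big)\ne0$$
at every $s$ with $\operatorname{Re}s\ge0$ that is not a pole of a filter. The infimum of the costs of robustly stable designs is $\mathrm{OPT}$.

As in [1], this is a small-signal model, and the operating point enters only through the ratings. Voltage-drop and thermal limits are not imposed.

## III. Stability Conditions and Path Lengths

### A. Limits of Passive Filtering

Let $Y$ be the diagonal matrix of ratings, with zeros at unloaded buses. For $\operatorname{Re}s\ge0$, away from filter poles, $Y_{\mathcal N}(s)$ has a positive definite Hermitian part. Hence
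$$M(s)=Y^{1/2}\,Y_{\mathcal N}(s)^{-1}\,Y^{1/2}$$
is well defined, symmetric and positive real. The first lemma adapts the known exactness of the small-gain test for reciprocal systems [17].

**Lemma 1.** *In a robustly stable design, $\|M(j\omega)\|\le1$ whenever $0<|\omega|<\Omega$ and $j\omega$ is not a filter pole.*

*Proof.* Suppose that $\mu=\|M(j\omega_0)\|>1$ with $0<\omega_0<\Omega$. The Takagi factorization of a complex symmetric matrix gives $\xi\ne0$ with $M(j\omega_0)\xi=\mu\bar\xi$. Put $\delta_k=-\xi_k/(\mu\bar\xi_k)$, or $\delta_k=0$ if $\xi_k=0$. Then $|\delta_k|<1$, and $I+\operatorname{diag}(\delta)M(j\omega_0)$ annihilates $\xi$. Any loads with $y_k(j\omega_0)=Y_k\delta_k$ therefore make the determinant in Definition 3 vanish.

Such loads can be chosen admissible. Let $\theta=(1-|\delta_k|)/2$, so that $|\delta_k-\theta|\le1-\theta$. Take
$$y_k(s)=Y_k\left[\theta+|\delta_k-\theta|\,A(s)\,\frac{\zeta s}{s^2+\zeta s+\omega_0^2}\right].$$
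Here $A$ is one of the all-pass functions $\pm1$ or $\pm(c-s)/(c+s)$ with $c>0$, chosen to have the phase of $\delta_k-\theta$ at $j\omega_0$. The last fraction equals one at $j\omega_0$ and has modulus at most one on the imaginary axis. For small $\zeta>0$ its modulus is below $\theta$ on $|\omega|\ge\Omega$. So $y_k$ is admissible, which contradicts robust stability. Negative frequencies follow by conjugation. ∎

The next lemma is a form of Bode's gain-bandwidth bound [18].

**Lemma 2.** *Let $h$ be rational and positive real, with $|h(j\omega)|\le1$ for $|\omega|<\Omega$. Then $h(\sigma)\le1+\sqrt2$ for $0<\sigma\le\Omega$.*

*Proof.* Assume $h\not\equiv0$. Let $R(s)=\sqrt{s^2+\Omega^2}$ and $h_0=(s+R)/\Omega$. With principal branches,
$$g=\operatorname{Re}\frac{\log h-\log h_0}{R}$$
is harmonic in the right half-plane.

For $|\omega|<\Omega$ we have $R>0$ and $|h_0|=1$, so $g(j\omega)\le0$. For $|\omega|>\Omega$,
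$$g(j\omega)=\frac{\operatorname{sign}(\omega)\arg h(j\omega)-\pi/2}{\sqrt{\omega^2-\Omega^2}}\le0.$$
There are finitely many exceptional boundary points $s_0$, and near each of them $g=O(|s-s_0|^{-2/3})$. Also $g\to0$ at infinity. The Phragmén–Lindelöf principle gives $g\le0$ throughout the half-plane. Thus $h(\sigma)\le h_0(\sigma)\le1+\sqrt2$. ∎

These two lemmas lead to a condition on a purely resistive network. Write $\nabla_ev$ for the difference of $v$ across $e$.

**Lemma 3.** *In a robustly stable design, every real $v$ that vanishes on $S$ and every $\sigma\in(0,\Omega]$ satisfy*
$$\sum_{k\in\mathcal L}Y_kv_k^2\le(1+\sqrt2)\left[\sum_{e,m}\frac{n_{em}(\nabla_ev)^2}{\ell_e(r_m+\sigma L_m)}+\sigma\sum_{u\in F}C_uv_u^2\right].\tag{1}$$

*Proof.* For a real unit vector $\xi$, the function $\xi^TM(s)\xi$ meets the hypotheses of Lemma 2, by Lemma 1 and continuity. Hence $M(\sigma)\preceq(1+\sqrt2)I$, which is equivalent to $Y\preceq(1+\sqrt2)Y_{\mathcal N}(\sigma)$.

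A positive real function has the representation $f(\sigma)/\sigma=c+\int d\mu(\omega)/(\sigma^2+\omega^2)$ with $c\ge0$ and $\mu\ge0$. So $f_u(\sigma)/\sigma$ is nonincreasing, and $f_u(\sigma)\le\sigma C_u$. Substituting this bound gives (1). ∎

### B. Path Representation of the Cost

**Definition 4.** A *layout* $(H,S,F)$ consists of a set $H$ of corridor-type pairs $(e,m)$, a source set $S$ and a set $F$ of filter sites, such that $H$ connects every load to $S$.

A layout records what is present, without quantities. Every design has a layout. Put $c(H)=\sum_{(e,m)\in H}p_m\ell_e$, and write $a(S)$ and $b(F)$ for the total charges.

Define the weight of type $m$ at $\sigma\ge0$ by
$$w_m(\sigma)=\sqrt{p_m(r_m+\sigma L_m)}.$$
The *$\sigma$-length* of $(e,m)$ is $\ell_ew_m(\sigma)$. Let $d_\sigma(k,U)$ be the corresponding distance in $H$ from bus $k$ to a set $U$.

We use the frequencies $\sigma_i=\min\{\Omega,\kappa4^{-i}\}$ for $i\in\mathbb Z$. They satisfy
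$$w_m(\sigma_i)\le w_m(\sigma_{i-1})\le2w_m(\sigma_i).\tag{2}$$
The *index* of a nonnegative nonincreasing sequence $(x_i)_{i\in\mathbb Z}$ is
$$\langle x_i\rangle=\inf\{2^i:\ x_i\le2^i\}.$$
By monotonicity, if $x_i\le2^{i+c}$ for some $i$ and some integer $c\ge0$, then the index is at most $2^{i+c}$.

**Definition 5.** The *feeder length* and *filter length* of load $k$ are
$$\alpha_k=\langle d_{\sigma_i}(k,S)\rangle,\qquad \beta_k=d_\Omega(k,S\cup F).$$
The *path cost* of the layout is
$$J=c(H)+a(S)+b(F)+\sum_{k\in\mathcal L}Y_k(\alpha_k^2+\beta_k^2).$$

As the next proof shows, one unit of conductance at frequency $\sigma$ costs $d_\sigma^2$ when a path supplies it, and about $\kappa/\sigma$ when a capacitor does. The index selects the frequency at which these prices balance.

**Theorem 1.**

*(i) The layout of every robustly stable design satisfies $J\le1240\cdot\mathrm{cost}$.*

*(ii) Every layout carries a robustly stable design with $\mathrm{cost}\le29J$, whose filters consist of at most one series RC branch per load.*

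*Proof of (i).* The first three terms of $J$ sum to at most the cost.

Suppose that $v$ is 1-Lipschitz for $\sigma$-length. Then the term $(e,m)$ in (1) is at most $n_{em}p_m\ell_e$. Taking $\sigma=\Omega$ and $v=d_\Omega(\cdot,S\cup F)$, which vanishes on $F$, gives
$$\sum_kY_k\beta_k^2\le(1+\sqrt2)\,\mathrm{cost}.$$

For the feeder lengths, write $d_i=d_{\sigma_i}(\cdot,S)$ and define
$$v^{(i)}=\max\big\{0,\ \min\{d_i-2^{i-3},\ 2^{i+1}-d_i\}\big\}.$$
This function vanishes on $S$, is 1-Lipschitz for $\sigma_i$-length, and is at most $2^i$. It is nonzero only where $1/8<d_i/2^i<2$. The ratio $d_i/2^i$ at least halves when $i$ increases by one. So at each bus at most four of the functions are nonzero.

Apply (1) to $v^{(i)}$ at $\sigma_i$ and sum over $i$. Each cable contributes for at most eight values of $i$, each time at most its price. Each filter contributes for at most four values, each time at most $\sigma_i4^iC_u\le\kappa C_u$.

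If $\alpha_k=2^i$, then $d_{i-1}(k)>2^{i-1}$. By (2), $2^{i-2}<d_i(k)\le2^i$, so $v^{(i)}_k\ge\alpha_k/8$. Therefore
$$\sum_kY_k\alpha_k^2\le512(1+\sqrt2)\,\mathrm{cost}.$$
The claim follows because $1+513(1+\sqrt2)<1240$. ∎

*Proof of (ii).* For $0\le\omega\le\Omega$ we use the Augmented Power Dissipation of [1] with angle $\pi/4$, scaled by $\sqrt2$:
$$W=\operatorname{Re}\big[(1+j)\,v^\dagger(Y_{\mathcal N}+Y_{\mathcal L})v\big].$$
An element of admittance $y$ contributes $(\operatorname{Re}y-\operatorname{Im}y)|\nabla v|^2$. For load $k$ this coefficient is at least $-\sqrt2Y_k$. For one cable it is
$$\frac{r_m+\omega L_m}{\ell_e(r_m^2+\omega^2L_m^2)}\ge\frac1{\ell_e(r_m+\omega L_m)}.$$

*Reserving a path.* Consider a path in $H$ from load $k$ to a bus $u$, of $\sigma$-length $d$. On each of its pairs $(e,m)$, reserve the fractional number $5Y_kd\,w_m(\sigma)/p_m$ of cables. The reservation costs $5Y_kd^2$. For $\omega\le\sigma$, the reciprocals of its coefficients sum to at most $1/(5Y_k)$. By the Cauchy–Schwarz inequality, as in [1, Lemma 2], it contributes at least $5Y_k|v_k-v_u|^2$ to $W$. At higher frequencies its contribution is nonnegative.

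*Construction.* Let $k\in\mathcal L\setminus S$, with $\alpha_k=2^i$, and put $\sigma=\sigma_i$. Reserve at $\sigma$ a shortest path from $k$ to $S$. This costs at most $5Y_k\alpha_k^2$. If $\sigma=\Omega$, nothing more is done for this load.

Otherwise $\kappa/\sigma=\alpha_k^2$. Reserve at $\Omega$ a shortest path from $k$ to $S\cup F$, at cost $5Y_k\beta_k^2$, and call its end $u$. If $u\notin S$, install at $u$ the RC branch
$$\frac{6Y_k\,s}{s+\sigma/4}.$$
Its capacitance is $24Y_k/\sigma$, which costs $24Y_k\alpha_k^2$.

Finally, for $(e,m)\in H$, let $n_{em}$ be the least integer strictly greater than the total reserved there. The rounding adds at most $c(H)$. The design therefore costs at most $29J$.

*Positivity.* The RC branch has coefficient $6Y_k\psi(4\omega/\sigma)$, where $\psi(x)=(x^2-x)/(1+x^2)$. We have $\psi\ge-1/4$ everywhere and $\psi\ge2/3$ for $x\ge4$.

For $\omega\le\sigma$, the two paths and the branch of load $k$ contribute at least
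$$Y_k\big(5|v_k|^2+5|v_k-v_u|^2-\tfrac32|v_u|^2\big)\ge2Y_k|v_k|^2.$$
Here the paths absorb the Augmented Power injected by the capacitor, a possibility raised in [1]. For $\sigma\le\omega\le\Omega$ they contribute at least
$$Y_k\big(5|v_k-v_u|^2+4|v_u|^2\big)\ge2Y_k|v_k|^2.$$
A load without a branch has a path to a source that contributes at least $5Y_k|v_k|^2$ on the whole band.

In each case the load is outweighed. Every pair in $H$ also has a positive unreserved share, so $W>0$ for $v\ne0$. For $\omega>\Omega$ the loads are passive, and the ordinary dissipation $\operatorname{Re}[v^\dagger(Y_{\mathcal N}+Y_{\mathcal L})v]$ is positive. By conjugation, the determinant has no zero on the imaginary axis.

*Zero exclusion.* The same inequalities hold for $Y_{\mathcal N}+\theta Y_{\mathcal L}+\varepsilon I$ with $\theta\in[0,1]$ and $\varepsilon>0$. This matrix is proper and has no poles in the closed right half-plane. It is positive definite at infinity, because $y_k(\infty)\ge0$. The number of right-half-plane zeros of its determinant is thus independent of $\theta$, and it is zero at $\theta=0$. Set $\theta=1$ and let $\varepsilon\to0$. Hurwitz's theorem excludes zeros in the open right half-plane. ∎

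**Remark 1.** Square roots can be avoided by rounding every $w_m(\sigma)$ up to a power of two. This preserves (2) and part (ii), and multiplies the constant in (i) by at most four. The construction in (ii) then runs in polynomial time in rational arithmetic.

## IV. Design Algorithm

It remains to minimize $J$ approximately. We will do so by solving the following *core problem* twice.

We are given weights $w_{mi}$ in a fixed interval $[w_-,w_+]$ with $w_->0$, satisfying $w_{mi}\le w_{m,i-1}\le2w_{mi}$. Let $d_i$ be the distance in $H$ with lengths $\ell_ew_{mi}$, and let $\alpha_k=\langle d_i(k,S)\rangle$. The task is to minimize
$$J_0(H,S)=c(H)+a(S)+\sum_kY_k\alpha_k^2$$
over pairs in which $H$ connects every load to $S$.

### A. Network Skeletons

We sort cables into price layers, as is done in buy-at-bulk design [12], [13]. The added difficulty here is that the best cable in a layer depends on the frequency.

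Let $P_t=2^t\min_mp_m$. The *level* of type $m$ is the least $t\ge0$ with $p_m\le P_t$. Let $T-1$ be the highest level. For $t<T$, let $\lambda_{it}$ be the least $w_{mi}$ among types of level at most $t$, rounded up to a power of four. Put $\lambda_{iT}=0$. Then $\lambda_{it}$ is nonincreasing in $t$, and $\lambda_{it}\le\lambda_{i-1,t}\le4\lambda_{it}$.

**Definition 6.** A *skeleton* is a chain of subgraphs $\Gamma_0\supseteq\dots\supseteq\Gamma_T$ of $\mathcal G$ such that $\Gamma_T$ is a set $U$ of buses without edges, every component of every $\Gamma_t$ meets $U$, and $\Gamma_0$ contains all loads.

Regard corridors as line segments. For any point $x$ of $\mathcal G$, let $\operatorname{dist}(x,\Gamma_t)$ be its distance to the nearest bus of $\Gamma_t$. Define
$$\Phi_i(x,t)=\sum_{\tau=t+1}^{T}(\lambda_{i,\tau-1}-\lambda_{i\tau})\operatorname{dist}(x,\Gamma_\tau).$$
This function is $\lambda_{it}$-Lipschitz in $x$. The distances are nondecreasing in $\tau$. Summation by parts therefore writes $\Phi_i(x,t)$ as a combination of $\lambda_{it},\dots,\lambda_{i,T-1}$ with nonnegative coefficients that do not depend on $i$. Hence
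$$\Phi_i(x,t)\le\Phi_{i-1}(x,t)\le4\Phi_i(x,t).\tag{3}$$
With $\varphi_k=\langle\Phi_i(k,0)\rangle$, the *value* of the skeleton is
$$\Psi=a(U)+\sum_{t<T}P_t\,\ell(\Gamma_t)+\sum_kY_k\varphi_k^2.$$

**Lemma 4.** *For every feasible $(H,S)$ there is a skeleton with $\Psi\le64J_0(H,S)$.*

*Proof.* Let $E_t$ be the set of corridors on which $H$ has a cable of level at least $t$. Summing a geometric series on each corridor gives $\sum_tP_t\ell(E_t)\le4c(H)$.

Call a subgraph of $\mathcal G$ *rooted* if it contains $S$ and each of its components meets $S$. Let $\Gamma'_0$ consist of $S$ and the part of $E_0$ connected to it. For $1\le t<T$, let $\Gamma'_t$ be a rooted subgraph $\Gamma$ that maximizes
$$\ell(\Gamma\cap E_t)-\ell(\Gamma\setminus E_t).$$
The maximum is nonnegative, so $\ell(\Gamma'_t)\le2\ell(E_t)$. Put $\Gamma'_T=S$ and $\Gamma_t=\bigcup_{\tau\ge t}\Gamma'_\tau$. This is a skeleton, and $\sum_tP_t\ell(\Gamma_t)\le16c(H)$.

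Fix $i$ and a path in $H$ that realizes $d_i(k,S)$. Let $h_t$ be the corridor length on which this path uses cables of level below $t$. For $1\le t<T$, consider its initial segment up to the first bus of $\Gamma'_t$. Adding this segment to $\Gamma'_t$ gives another rooted subgraph. By maximality, the segment has no more length inside $E_t$ than outside. Thus $\operatorname{dist}(k,\Gamma_t)\le2h_t$, which also holds trivially for $t=T$. Since $h_0=0$, summation by parts gives
$$\Phi_i(k,0)\le2\sum_{t<T}\lambda_{it}(h_{t+1}-h_t)\le8\,d_i(k,S).$$
It follows that $\varphi_k\le8\alpha_k$. ∎

### B. Computing a Skeleton

The next proof combines filtering of a linear program [20], [21] with moat growing [22]. The sites are chosen once for all levels, so their cost is not paid again at each level.

**Lemma 5.** *A skeleton whose value is at most $2^{11}$ times the minimum can be computed in polynomial time.*

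*Proof.* Choose integers $i_-$ and $i_+$ with
$$12\cdot2^{i_-}<w_-\min_e\ell_e,\qquad 2^{i_+}\ge4w_+\ell(\mathcal E).$$
Both $T$ and $i_+-i_-$ can be taken polynomial in the input size. Below, $i_-\le i\le i_+$, and $B(v,\rho)$ is the set of buses within distance $\rho$ of $v$.

*Step 1: relaxation.* Introduce nonnegative variables $x_{te}$, $o_u$, $z_{ki}\le1$ and $q_{kitv}$. Fix $x_{Te}=0$ and $z_{k,i_+}=1$, and fix $o_u=0$ when $a_u=\infty$. Write $X_t=\sum_e\ell_ex_{te}$. Minimize
$$\sum_ua_uo_u+\sum_{t<T}P_tX_t+\sum_kY_k\sum_i4^i(1-z_{ki})\tag{4}$$
subject to the following constraints, for all $k$ and $i$, all $1\le t\le T$ and all $A\subseteq\mathcal V$:
$$\sum_vq_{kitv}=z_{ki},\qquad x_t(\partial A)+o(A)\ge\sum_{v\in A}q_{kitv},$$
$$\sum_{t=1}^T(\lambda_{i,t-1}-\lambda_{it})\sum_v\operatorname{dist}(k,v)\,q_{kitv}\le2^iz_{ki},$$
$$x_0(\partial A)+o(A)\ge1\quad\text{if }A\cap\mathcal L\ne\emptyset.$$
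Here $\partial A$ is the set of corridors leaving $A$. The cut constraints can be separated by minimum-cut computations, so the program is solvable in polynomial time.

Every skeleton gives a feasible point. Let $x_t$ and $o$ be the indicators of $\Gamma_t$ and $U$, and let $z_{ki}$ indicate that $\Phi_i(k,0)\le2^i$. Concentrate $q_{kit\cdot}$ on a bus of $\Gamma_t$ nearest to $k$. The objective is then at most $\Psi$. From now on, fix an optimal solution.

*Step 2: radii.* Let $i_k$ be the least $i$ with $z_{ki}\ge1/2$. If $i_k>i_-$, then
$$4^{i_k}\le8\sum_i4^i(1-z_{ki}).\tag{5}$$
Put $\rho_{k0}=0$. For $t\ge1$, let $\rho_{kt}$ be twice the mean distance from $k$ under the distribution $q_{k,i_k,t,\cdot}/z_{k,i_k}$. By Markov's inequality, $B(k,\rho_{kt})$ has $q$-mass at least $1/4$. Hence, for all $0\le t\le T$,
$$x_t(\partial A)+o(A)\ge\tfrac14\quad\text{whenever }A\supseteq B(k,\rho_{kt}).\tag{6}$$
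The distance constraint gives
$$\sum_{t=1}^T(\lambda_{i_k,t-1}-\lambda_{i_k,t})\,\rho_{kt}\le2\cdot2^{i_k}.\tag{7}$$

*Step 3: sites.* For every bus $v$, let $\eta_v$ be the least radius with $o(B(v,\eta_v))\ge1/8$. It exists because $o(\mathcal V)\ge1$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. Let $U$ contain a cheapest bus of each kept ball. Then
$$a(U)\le8\sum_ua_uo_u,\qquad \operatorname{dist}(v,U)\le3\eta_v\quad\text{for all }v.\tag{8}$$
Since $x_T=0$, (6) gives $\eta_k\le\rho_{kT}$, and so $\operatorname{dist}(k,U)\le3\rho_{kT}$.

*Step 4: corridors of one level.* Fix $t<T$ and write $\rho_k=\rho_{kt}$. Scan the loads with $\operatorname{dist}(k,U)>6\rho_k$ by increasing $\rho_k$. Make $k$ a *center* if it is farther than $4\rho_k$ from all earlier centers. Every load $k$ is then within $6\rho_k$ of a center or of $U$.

We connect the centers to $U$ while a time $r$ increases from zero. Initially each center is an *active* cluster. Two kinds of event occur, and ties are processed one at a time.

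- When two clusters are at distance $2r$, they merge. If at least one is active, buy a shortest path between them. The union is active only if both were.
- Let $\ell(Q)$ be the total length bought so far for an active cluster $Q$. As soon as $\operatorname{dist}(Q,U)\le3(\ell(Q)+r)$, buy a shortest path from $Q$ to $U$ and make $Q$ inactive.

The centers of an active cluster are connected to one another, and every center of an inactive cluster is connected to $U$. Eventually no cluster is active.

Let $I$ be the integral over $r$ of the number of active clusters. Each purchase lowers this number by one, so the purchase times sum to $I$. Split this sum as $I=I_1+I_2$ according to the two kinds of event. Purchases of the first kind have total length $2I_1$. The clusters involved in events of the second kind are disjoint, so those purchases have total length at most $3(2I_1+I_2)$. The length bought is thus at most $8I$.

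To bound $I$, let $N_r(Q)$ be the set of buses within distance $r$ of $Q$. If $Q$ is active and $k\in Q$, then $N_r(Q)\subseteq B(k,\ell(Q)+r)$. By (8), this radius is less than $\eta_k$, so $o(N_r(Q))<1/8$. If also $r\ge\rho_k$, then (6) gives
$$x_t(\partial N_r(Q))\ge\tfrac18.\tag{9}$$
Each center $k$ remains an active singleton until time $2\rho_k$. So (9) can fail for an active cluster only when it is a singleton $\{k\}$ and $r<\rho_k$. That time interval is matched by $[\rho_k,2\rho_k]$, on which (9) holds for the same cluster. Hence
$$I\le16\int_0^\infty\sum_Qx_t(\partial N_r(Q))\,dr.$$

Except at event times, the sets $N_r(Q)$ are disjoint. Let $g(u)$ be the distance from $u$ to the nearest center. If corridor $e=uv$ has $u\in N_r(Q)$ and $v\notin N_r(Q)$, then $g(u)\le r<g(u)+\ell_e$. Counting both endpoints, corridor $e$ contributes at most $2\ell_ex_{te}$ to the integral. Therefore $I\le32X_t$, and the length bought at level $t$ is at most $256X_t$.

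*Step 5: the skeleton.* Let $\Gamma_t$ consist of $U$ and all paths bought at levels at least $t$. Then
$$\sum_tP_t\ell(\Gamma_t)\le512\sum_tP_tX_t,\qquad \operatorname{dist}(k,\Gamma_t)\le6\rho_{kt}.$$
In particular, $\Gamma_0$ contains all loads. By (7), $\Phi_{i_k}(k,0)\le12\cdot2^{i_k}$.

A load outside $U$ has $\Phi_i(k,0)\ge w_-\min_e\ell_e$. So if $i_k=i_-$, then $k\in U$ and $\varphi_k=0$. Otherwise $\varphi_k\le16\cdot2^{i_k}$, and (5) bounds $Y_k\varphi_k^2$ by $2^{11}$ times the contribution of load $k$ to (4). Together with (8), this proves the lemma. ∎

### C. Laying the Cables

A skeleton does not specify cable types, and it need not contain short routes. We add shortcuts along a tour, following the construction of light approximate shortest-path trees [23]. The main point is that each piece of the tour is charged for at most four values of $i$.

**Lemma 6.** *From a skeleton one can compute in polynomial time a feasible pair $(H,U)$ with $J_0(H,U)\le64\Psi$.*

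*Proof.* A *state* is a pair $(x,t)$, where $x$ is a bus of $\Gamma_t$ outside $U$. Its *class* is the least $i$ with $\Phi_i(x,t)\le2^i$. By (3), a state of class $i$ satisfies
$$2^{i-3}<\Phi_i(x,t)\le2^i.\tag{10}$$

For each $t<T$, traverse a spanning tree of every component of $\Gamma_t$ by a closed walk that starts at a bus of $U$. Parametrize these walks by length, on disjoint intervals of total measure at most $2\ell(\Gamma_t)$. For each state $(x,t)$, fix a parameter $\theta_x$ at which $x$ is visited.

*Hops.* Fix $t$ and $i$. Let $t'>t$ be the first level with $\lambda_{it'}<\lambda_{it}$. Write $\lambda=\lambda_{it}$ and $\lambda'=\lambda_{it'}$, so that $\lambda'\le\lambda/4$. Choose a type $m$ of level at most $t$ with $w_{mi}\le\lambda$.

For a state $(x,t)$ of class $i$, put $R_x=\operatorname{dist}(x,\Gamma_{t'})$. Then
$$\Phi_i(x,t)=(\lambda-\lambda')R_x+\Phi_i(x,t').\tag{11}$$
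The interval $I_x=[\theta_x-R_x/4,\ \theta_x+R_x/4]$ lies within the walk through $x$, because $R_x\le\operatorname{dist}(x,U)$. Let $D_{ti}$ be the union of these intervals.

Scan the intervals by increasing length, and select each one that is disjoint from those already selected. Every $I_x$ meets a selected $I_y$ with $R_y\le R_x$, where $y=x$ if $I_x$ is itself selected.

The *hop* of $(x,t)$ follows the walk from $\theta_x$ to $\theta_y$. It then follows a fixed shortest path from $y$ to a bus $x'$ of $\Gamma_{t'}$. Its length is at most $3R_x/2$. Put type $m$ on all these hops. The corridor length used for the pair $(t,i)$ is at most
$$|D_{ti}|+\sum_{y\text{ selected}}R_y\le3|D_{ti}|.$$
Let $H$ collect the cables for all $t$ and $i$.

*Price.* Let $z$ be a point of the walk with parameter in $I_x$. By the Lipschitz bound and (11),
$$|\Phi_i(z,t)-\Phi_i(x,t)|\le\lambda R_x/4\le\Phi_i(x,t)/3.$$
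With (10), this gives $1/12<\Phi_i(z,t)/2^i\le4/3$. By (3), this ratio at least halves when $i$ increases by one. A parameter therefore belongs to $D_{ti}$ for at most four values of $i$. Consequently
$$c(H)\le\sum_tP_t\sum_i3|D_{ti}|\le24\sum_tP_t\,\ell(\Gamma_t).$$

*Distances.* For a hop of class $i$, the Lipschitz bound at level $t'$ and (11) give
$$\Phi_i(x',t')\le\Phi_i(x,t)-(\lambda-\lambda')R_x+\tfrac32\lambda'R_x\le\Phi_i(x,t)-\tfrac38\lambda R_x.$$
Measured with the weights $w_{mi}$, the hop has length at most $\tfrac32\lambda R_x$. This is at most four times the decrease of $\Phi_i$.

Start from $(k,0)$ for a load $k\notin U$, and let $i_0$ be its class, so that $\varphi_k=2^{i_0}$. Follow the hops. The level increases each time, so the route reaches $U$. The class never increases. By telescoping, the hops of class $i$ have total weighted length at most $4\cdot2^i$. Since $w_{m,i_0}\le w_{mi}$ for $i\le i_0$,
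$$d_{i_0}(k,U)\le\sum_{i\le i_0}4\cdot2^i=8\cdot2^{i_0}.$$
Thus $\alpha_k\le8\varphi_k$. Loads in $U$ have $\alpha_k=0$, and the lemma follows. ∎

### D. Approximation Guarantee

**Theorem 2.** *There are a universal constant $K$ and a deterministic polynomial-time algorithm that, for every instance of the model in Section II, returns a robustly stable design of cost at most $K\cdot\mathrm{OPT}$. Its filters consist of at most one series RC branch per load.*

*Proof.* Lemmas 4–6 solve the core problem within a factor $2^{23}$. Use the rounded weights of Remark 1, and let $J^*$ be the least path cost of a layout. By Theorem 1(i), $J^*\le4960\,\mathrm{OPT}$.

First solve the core problem with weights $w_m(\sigma_i)$ and charges $a_u$. Its optimum is at most $J^*$. Call the output $(H_1,S_1)$.

Then solve it with the constant weights $w_m(\Omega)$ and charges $\min\{a_u,b_u\}$. The index of a constant sequence $d$ lies between $d$ and $2d$. Using $S\cup F$ from an optimal layout shows that this optimum is at most $4J^*$. Call the output $(H_2,U)$.

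Form a layout with cables $H_1\cup H_2$ and sources $S_1$, and add each $u\in U$ as a source or a filter site, whichever is cheaper. Adding cables and sites cannot increase any distance. So this layout has $J\le5\cdot2^{23}J^*$. Theorem 1(ii) turns it into the required design. ∎

**Remark 2.** The proof gives $K<10^{13}$. The constants have not been optimized, and this value is not a useful engineering margin. The content of the theorem is that the ratio does not grow with any parameter of the problem.

## V. Examples

### A. A Single Feeder

Consider one load of rating $Y$ at distance $\ell$ from a free source, with one cable type $(p,r,L)$. No other source may be built, and a filter site at the load costs $b$.

The feeder length is within a factor of two of the positive solution $D$ of
$$D^2=p\ell^2\big(r+L\min\{\Omega,\kappa/D^2\}\big).$$
In turn, $D^2$ lies between the maximum and the sum of $pr\ell^2$ and $\min\{\Omega pL\ell^2,\ \ell\sqrt{\kappa pL}\}$. Comparing the layouts with and without a filter, Theorem 1 gives, up to universal factors,
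$$\mathrm{OPT}\asymp p\ell+Ypr\ell^2+\min\Big\{Y\Omega pL\ell^2,\ \ b+Y\ell\sqrt{\kappa pL}\Big\}.$$

The three terms pay for the connection, for overcoming resistance, and for overcoming inductance. A filter changes the last term from quadratic to linear in the distance and removes its dependence on $\Omega$. No filter allowed by Definition 2 improves the order of the total cost.

### B. Relationship to Classical Network Design

The ratio in Theorem 2 cannot be brought arbitrarily close to one unless P = NP. Take one cable type with $p=r=1$ and $L=0$, one free source, and no other sites. Let all ratings be below $1/(|\mathcal V|\ell(\mathcal E))$. In every design the cable matrix then strictly dominates $Y$, so the zero-exclusion argument of Theorem 1 shows that the design is robustly stable. What remains is the Steiner tree problem, which is NP-hard to approximate within any factor below $96/95$ [24].

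Section IV also gives a constant-factor approximation for buy-at-bulk facility location [14], [15]. In that problem type $m$ has a capacity $\gamma_m$, and demands $Y_k$ are routed to opened, uncapacitated sites. Flow may be divided among parallel cables. With weights $w_{mi}=p_m/\gamma_m$, its optimum is within a factor of two of
$$\min_{H,S}\Big[c(H)+a(S)+\sum_kY_k\,d(k,S)\Big].$$
Lemmas 4–6 bound the indices load by load. Their proofs therefore apply with first powers in place of squares, after replacing $4^i$ by $2^i$ in (4) and (5). The resulting ratio is independent of the number of cable types.

## VI. Conclusion

For newly built DC networks with generic loads, the path certificates of [1], extended so that paths also balance the capacitors, lose only a constant factor in cost. Reciprocity and Bode's bound show that every robustly stable design pays for two path lengths per load. A simple damped design attains that cost up to a constant, and the resulting discrete problem has a constant-factor approximation for every corridor graph and cable catalogue.

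The most pressing practical question is how far the constant can be reduced. Other open questions concern the reinforcement of existing cables, loads with different crossover frequencies, and the addition of voltage-drop limits or large-signal requirements.
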